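\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\Del}{\boldsymbol{\Delta}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Ph}{\boldsymbol{\Phi}_w^{(r)}}
\newcommand{\tl}{\tilde{\lambda}}
\newcommand{\dl}{d_{\mathrm{loc}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{A}

\title{Short Variational Proofs of the Error Bounds for\\ Local Adjacency Spectral Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

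\begin{document}
\maketitle

\begin{abstract}
Local Adjacency Spectral Embedding (LASE) represents a region of a network in low dimension by weighting its nodes. Its theory rests on two theorems of Sansford, Whiteley and Rubin-Delanchy: a finite-sample bound on the statistical error, and a description of the spectral decay and eigengap produced by localisation. We give short proofs of both. For the first, we rotate the weighted adjacency matrix into feature space and use the least-squares optimality of spectral truncation twice. No eigenspace perturbation theorem or large-sample condition is needed, and the resulting bound is sharper. For the second, we test the variational principles for eigenvalues on the span of one feature vector and its first derivatives. This gives the same conclusions under fewer assumptions.
\end{abstract}

\noindent\textbf{Keywords:} spectral embedding, latent position model, low-rank approximation, eigengap, network analysis

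\section{Introduction}

Spectral embedding turns a graph into a point cloud by factorising a low-rank approximation of its adjacency matrix. Under a latent position model the points estimate a truncated kernel feature map \citep{tang2013universally}. The estimate is useful when the discarded eigenvalues are small and well separated from those retained. For a whole network this may happen only in high dimension, if at all.

\citet{sansford2026} address this difficulty with Local Adjacency Spectral Embedding (LASE), which concentrates the approximation on a chosen region. Their main result has two parts. Their Theorem~2 bounds the statistical error in terms of a population eigengap. Their Theorem~3 shows that localisation creates such a gap and makes the truncation error small. Both proofs proceed by spectral perturbation. The first compares the eigenspaces of three operators in turn. The second expands an auxiliary operator in nuclear norm and then transfers its spectrum through a rank-two update.

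How much of this machinery is necessary? The embedding solves a least-squares problem, and the population eigenvalues solve extremal problems over subspaces. In this paper we show that both theorems follow by inserting suitable competitors into these problems.

\paragraph{Outline and contributions.}
Section~\ref{sec:related} describes the existing proofs and the ideas we borrow, and Section~\ref{sec:model} sets out the model. Section~\ref{sec:lase} states the two theorems. Theorem~\ref{thm:stat} recovers both the Frobenius and the row-wise bound of \citet[Thm.~2]{sansford2026}, with their constants, from one deterministic inequality. Theorem~\ref{thm:trunc} contains all the conclusions of \citet[Thm.~3]{sansford2026}. Section~\ref{sec:discussion} is a discussion. Appendix~\ref{app:background} states the textbook facts we use, and Appendices~\ref{app:stat} and~\ref{app:trunc} complete the proofs. No result of \citet{sansford2026} or \citet{tang2013universally} is assumed.

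\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean or $\ell_2$ norm of a vector and the operator norm of a matrix. Matrices may be infinite, and $\|\cdot\|_F$, $\langle\cdot,\cdot\rangle_F$ are the Frobenius (Hilbert--Schmidt) norm and inner product. We view $\R^n$ as a subspace of $\ell_2$ and pad finite matrices with zeros accordingly. The standard basis of $\ell_2$ is $(\m e_k)_{k\ge1}$, and $\m B_{[r]}$ denotes the first $r$ columns of $\m B$. For symmetric $\m M$ with $\|\m M\|_F<\infty$, the sequence $\lambda_1(\m M)\ge\lambda_2(\m M)\ge\cdots$ lists the positive eigenvalues with multiplicity, followed by zeros if there are finitely many.

\section{Related Work}\label{sec:related}

\paragraph{Error bounds for spectral embedding.}
The closest earlier result is \citet[Thm.~3.1]{tang2013universally}, whose proof \citet{sansford2026} adapt to node weights. That proof locates the sample eigenvalues and applies the theorem of \citet{davis1970} to the adjacency and probability matrices. It then passes to square-root factors, identifies the factor of the probability matrix with a projection in a reproducing kernel Hilbert space, and applies a second projection perturbation theorem there. Some of these steps require $n$ to be large. We replace this chain by Lemma~\ref{lem:stable} and Proposition~\ref{prop:det}, and keep their use of exchangeability for the row-wise bound. Among more recent analyses, \citet{wen2026} also use $\sin\Theta$ theorems, while \citet{tang2025} obtain finer row-wise expansions by a leave-one-out analysis under lower bounds on the eigengap.

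\paragraph{Stability of low-rank approximation.}
The device in Lemma~\ref{lem:stable} is to stretch a residual as far as possible without changing the nearest point. It comes from the theory of sets of positive reach \citep[Sec.~4.8]{federer1959}, and was applied to rank constraints by \citet[App.~C.1 of the arXiv version]{barber2018}. The passage from Gram matrices to factors is a form of \citet[Lem.~5.4]{tu2016} with a weaker constant, and our square-root estimate is a one-column version of an inequality of \citet{vanhemmen1980}. We prove each in the form needed. Our contribution is to combine them with a polar decomposition, so that the observed graph is compared with the population operator in a single step.

\paragraph{Local PCA and flat limits.}
Taylor expansion is the usual way to separate tangential from normal eigenvalues of a local covariance matrix \citep{kaslovsky2014,wu2018}. It also explains the grouping of eigenvalues of kernel matrices on clustered points \citep{barthelme2021}, and it is the starting point of \citet[Thm.~3]{sansford2026}. We start there too, but apply the expansion only to distances and quadratic forms. This removes their auxiliary operator, the nuclear-norm estimates, Kato's eigenvalue inequality, the interlacing step and the subsequence lemma.

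\section{The latent position model and its feature maps}\label{sec:model}

This section fixes the setting, which is that of \citet{sansford2026}.

\begin{definition}[Latent position model]\label{def:lpm}
The latent positions $Z_1,\dots,Z_n$ are i.i.d.\ with law $\mu$, whose support is a compact metric space $\mathcal Z$. The kernel $f:\mathcal Z\times\mathcal Z\to[0,1]$ is symmetric, continuous and positive semidefinite. The adjacency matrix $\m A$ is symmetric with zero diagonal. Given the positions, its entries above the diagonal are independent Bernoulli variables with means $P_{ij}\coloneqq f(Z_i,Z_j)$.
\end{definition}

Self-loops drawn in the same way would not affect any of the proofs. Let $w:\mathcal Z\to(0,\infty)$ be continuous with $\int w\,\rd\mu=1$, and put $\mu_w(\rd x)\coloneqq w(x)\mu(\rd x)$ and $w^*\coloneqq\sup_xw(x)\ge1$. Let $\tl_1\ge\tl_2\ge\dots\ge0$ be the eigenvalues of
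\[
\mathcal A_wg(x)\coloneqq\int f(x,y)g(y)\mu_w(\rd y),\qquad g\in L_2(\mathcal Z,\mu_w),
\]
with orthonormal eigenfunctions $\tilde u_k$. Define $\phi_w(x)\coloneqq(\tl_k^{1/2}\tilde u_k(x))_{k\ge1}$, continuing with zeros if the rank is finite. Mercer's theorem \citep[Thm.~4.49]{steinwart2008} and orthonormality give
\begin{equation}\label{eq:mercer}
\langle\phi_w(x),\phi_w(y)\rangle=f(x,y),\qquad
\int\phi_w\phi_w^\top\,\rd\mu_w=\Lam\coloneqq\diag(\tl_1,\tl_2,\dots).
\end{equation}
In particular $\|\phi_w(x)\|\le1$ and $\sum_k\tl_k\le1$. We write $\phi$ for the feature map when $w\equiv1$, and $\phi_w^{(r)}$ for the first $r$ coordinates of $\phi_w$. The matrix $\Ph\in\R^{n\times r}$ has rows $\phi_w^{(r)}(Z_i)^\top$.

\section{Local Adjacency Spectral Embedding}\label{sec:lase}

\subsection{The LASE algorithm}

Fix $1\le r\le n$. A \emph{leading factor} of a symmetric matrix $\m M$ is a matrix with columns $\lambda_k(\m M)^{1/2}\m u_k$, $k\le r$, where the $\m u_k$ are orthonormal eigenvectors for the positive eigenvalues and any remaining columns are zero. With $\m W\coloneqq\diag(w(Z_1),\dots,w(Z_n))$, LASE returns $\hat{\m X}\in\R^{n\times r}$, with rows $\hat X_i^\top$, such that
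\[
\m W^{1/2}\hat{\m X}\quad\text{is a leading factor of}\quad\m W^{1/2}\m A\m W^{1/2}.
\]
This is Algorithm~2 of \citet{sansford2026} whenever the square roots in that algorithm are real. Define the total and row-wise errors
\[
\mathcal E\coloneqq\big\|\m W^{1/2}(\hat{\m X}\m Q-\Ph)\big\|_F,\qquad
\mathcal E_i\coloneqq w(Z_i)^{1/2}\big\|\m Q^\top\hat X_i-\phi_w^{(r)}(Z_i)\big\|,
\]
where $\m Q$ is an orthogonal $r\times r$ matrix minimising $\mathcal E$.

Neither the eigenvectors nor $\m Q$ need be unique. We choose them by a fixed measurable rule applied after a uniformly random relabelling of the nodes, so that the $\mathcal E_i$ are exchangeable. The earlier proofs need such a convention implicitly. It matters only for the row-wise bounds, and the remark ending Appendix~\ref{app:stat} shows that \eqref{eq:row} holds without it.

\subsection{Optimality and stability of the leading factor}

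A leading factor of $\m M$ minimises $\|\m M-\m X\m X^\top\|_F$ over matrices $\m X$ with $r$ columns (fact F2 in Appendix~\ref{app:background}). This property alone makes it stable. From now on $\delta\coloneqq\tl_r-\tl_{r+1}$.

\begin{lem}\label{lem:stable}
Suppose $\delta>0$ and let $\m Y\coloneqq(\Lam^{1/2})_{[r]}$. If $\m X$ is a leading factor of a symmetric Hilbert--Schmidt matrix $\m M$, then for some orthogonal $\m O\in\R^{r\times r}$,
\[
\|\m X\m O-\m Y\|_F\le\frac{4(r\tl_r)^{1/2}}{\delta}\,\|\m M-\Lam\|.
\]
\end{lem}

\begin{proof}
Put $\Del\coloneqq\m X\m X^\top-\m Y\m Y^\top$, $\m N\coloneqq\Lam-\m Y\m Y^\top$ and $\theta\coloneqq\tl_{r+1}/\tl_r$. Expanding the squares in $\|\m M-\m X\m X^\top\|_F^2\le\|\m M-\m Y\m Y^\top\|_F^2$ gives
\[
\|\Del\|_F^2\le2\langle\m N,\Del\rangle_F+2\langle\m M-\Lam,\Del\rangle_F .
\]
The first term on the right is at most $\theta\|\Del\|_F^2$. Indeed, if $\theta=0$ then $\m N=\m 0$. Otherwise $\m Y$ is a leading factor of the diagonal matrix $\m Y\m Y^\top+\m N/\theta$, whose entries are still non-increasing, and so $\|\m N/\theta\|_F^2\le\|\m N/\theta-\Del\|_F^2$, which is the claim. The second term is at most $2\sqrt{2r}\,\|\m M-\Lam\|\|\Del\|_F$ because $\rank\Del\le2r$. Since $1-\theta=\delta/\tl_r$,
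\begin{equation}\label{eq:gram}
\|\Del\|_F\le2\sqrt{2r}\,(\tl_r/\delta)\,\|\m M-\Lam\|.
\end{equation}

Using a singular value decomposition of $\m X^\top\m Y$, choose $\m O$ so that $(\m X\m O)^\top\m Y$ is symmetric positive semidefinite. Put $\m D\coloneqq\m X\m O-\m Y$ and $\m S\coloneqq\m X\m O+\m Y$. Then $\m D^\top\m S$ is symmetric, $\m S^\top\m S\succeq\m Y^\top\m Y\succeq\tl_r\m I$ and $2\Del=\m D\m S^\top+\m S\m D^\top$. Hence
\[
2\|\Del\|_F^2=\|\m D\m S^\top\|_F^2+\tr\big[(\m D^\top\m S)^2\big]\ge\tl_r\|\m D\|_F^2,
\]
and the lemma follows from \eqref{eq:gram}.
\end{proof}

\subsection{Bounding the statistical error of LASE}\label{sec:stat}

Let $\m M\coloneqq n^{-1}\m W^{1/2}\m A\m W^{1/2}$ and $\psi_i\coloneqq w(Z_i)^{1/2}\phi_w(Z_i)$. Let $\m F:\ell_2\to\ell_2$ have $i$-th row $n^{-1/2}\psi_i^\top$ for $i\le n$, and zero rows thereafter. By \eqref{eq:mercer},
\begin{equation}\label{eq:two}
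\m F\m F^\top=\frac1n\m W^{1/2}\m P\m W^{1/2},\qquad
\m K\coloneqq\m F^\top\m F=\frac1n\sum_{i=1}^n\psi_i\psi_i^\top,\qquad \E[\m K]=\Lam .
\end{equation}
The noise due to the edges and the noise due to the positions are measured by
\[
\alpha\coloneqq\|\m M-\m F\m F^\top\|,\qquad\beta\coloneqq\|\m F^\top\m F-\Lam\|.
\]
The matrices $\m F\m F^\top$ and $\m F^\top\m F$ are orthogonally similar. After one rotation, therefore, $\m M$ is within $\alpha+\beta$ of $\Lam$, and Lemma~\ref{lem:stable} applies.

\begin{prop}\label{prop:det}
If $\delta>0$, then for every realisation of the positions and the graph,
\[
\mathcal E\le\frac{(nr\tl_r)^{1/2}}{\delta}\,(4\alpha+5\beta).
\]
\end{prop}

Both $\alpha$ and $\beta$ are of order $w^*/\sqrt n$, which gives the following theorem.

\begin{thm}\label{thm:stat}
Under Definition~\ref{def:lpm}, suppose $\delta>0$ and put $\kappa\coloneqq w^*(r\tl_r)^{1/2}/\delta\le w^*/\delta$. Then for all $t\ge0$ and $i\le n$,
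\begin{equation}\label{eq:sharp}
\Prob\big[\mathcal E>(23+13t)\kappa\big]\le2e^{-t^2},\qquad \E[\mathcal E_i]\le47\kappa/\sqrt n .
\end{equation}
In particular, for $0<\eta\le1/2$, with probability greater than $1-2\eta$,
\begin{equation}\label{eq:frob}
\big\|\m W^{1/2}(\hat{\m X}\m Q-\Ph)\big\|_F\le\frac{27{w^*}^3}{\delta^2}\sqrt{r\log(n/\eta)},
\end{equation}
and for $n\ge2$, $i\le n$ and $\xi>0$,
\begin{equation}\label{eq:row}
\Prob[\mathcal E_i\ge\xi]\le\frac{27{w^*}^3}{\xi\,\delta^2}\sqrt{\frac{6r\log n}{n}} .
\end{equation}
\end{thm}

Inequalities \eqref{eq:frob} and \eqref{eq:row} are \citet[Thm.~2]{sansford2026}. The condition $n\ge2$ is implicit there, since the right side of \eqref{eq:row} vanishes at $n=1$. Taking $w\equiv1$ gives \citet[Thm.~3.1]{tang2013universally}. Appendix~\ref{app:stat} contains the proofs of Proposition~\ref{prop:det} and Theorem~\ref{thm:stat}.

\subsection{Bounding the truncation error of LASE}\label{sec:trunc}

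By \eqref{eq:mercer}, replacing $\phi_w$ by $\phi_w^{(r)}$ costs $\sum_{k>r}\tl_k$ in mean square under $\mu_w$. We now keep $f$ and $\mu$ fixed and let $w$ depend on a parameter $\epsilon\to0$, so that $Z\sim\mu_w$ concentrates at a point $z^\star$.

\begin{assumption}\label{a:point}
$\mathcal Z\subset\R^d$, the point $z^\star$ lies in its interior, and $\phi(z^\star)\ne0$.
\end{assumption}
\begin{assumption}\label{a:smooth}
The matrix $\m H_{x,y}\coloneqq\big(\partial^2f(x,y)/\partial x^{(i)}\partial y^{(j)}\big)_{i,j\le d}$ exists and is continuous for $x,y$ in a neighbourhood of $z^\star$.
\end{assumption}
\begin{assumption}\label{a:moments}
$\E[(Z-z^\star)(Z-z^\star)^\top]=\epsilon\Sig$ for a fixed $\Sig$ of rank $d$, and $\E\|Z-z^\star\|^3=o(\epsilon)$.
\end{assumption}

The local latent dimension is $\dl\coloneqq\rank\m H_{z^\star,z^\star}$.

\begin{thm}\label{thm:trunc}
Assume \textbf{A\ref{a:point}}--\textbf{A\ref{a:moments}}. As $\epsilon\to0$,
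\begin{equation}\label{eq:rates}
\tl_i=\begin{cases}
\Theta(1)&i=1,\\
\Theta(\epsilon)&2\le i\le\dl-1,\\
O(\epsilon)&i\in\{\dl,\dl+1\},\ i\ge2,\\
o(\epsilon)&i>\dl+1,
\end{cases}
\qquad\text{and}\qquad\sum_{i>\dl+1}\tl_i=o(\epsilon).
\end{equation}
Moreover, there are a positive integer $r\in\{\dl-1,\dl,\dl+1\}$ and a sequence $\epsilon_k\downarrow0$ along which $\tl_r-\tl_{r+1}=\Omega(\epsilon_k)$.
\end{thm}

These are the conclusions of \citet[Thm.~3]{sansford2026}. That theorem also assumes a Lipschitz condition on $\m H$, a moment condition of order $5/2$, and $\E[\phi(Z)]\ne\phi(z^\star)$. Our proof, in Appendix~\ref{app:trunc}, uses none of the three.

\section{Discussion}\label{sec:discussion}

The shorter proof also gives a better account of the cost of localisation. The factor ${w^*}^3\delta^{-2}\sqrt r$ becomes at most $w^*/\delta$, and $\log n$ disappears. In the Gaussian example of \citet{sansford2026}, where $w^*=\Theta(\epsilon^{-d/2})$, Theorem~\ref{thm:trunc} gives $\kappa=O(\epsilon^{-(d+1)/2})$ along its sequence. So $n^{-1/2}\mathcal E\to0$ in probability when $n\epsilon^{d+1}\to\infty$, whereas \eqref{eq:frob} requires $n\epsilon^{3d+4}/\log n\to\infty$.

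\paragraph{Future work.}
Proposition~\ref{prop:det} does not depend on the distribution of the edges. Sharper estimates of $\alpha$ and $\beta$, for instance ones that exploit sparsity or the profile of the weights, would carry over directly to the embedding. We do not claim that the dependence on $w^*$ in \eqref{eq:sharp} is optimal.

\appendix

\section{Background about eigenvalues, concentration and kernels}\label{app:background}

In F1 and F2, $\m M$ is any symmetric Hilbert--Schmidt matrix on $\ell_2$.
\begin{enumerate}
\item[F1.] \emph{Courant--Fischer and \citet{fan1949}.} If $\boldsymbol\Pi$ is the orthogonal projection onto a subspace $T$ of dimension $k\ge1$, then
\[
\lambda_k(\m M)\ge\min_{\m v\in T,\,\|\m v\|=1}\m v^\top\m M\m v,\qquad
\sum_{i\le k}\lambda_i(\m M)\ge\tr(\boldsymbol\Pi\m M).
\]

\item[F2.] \emph{\citet{eckart1936}, semidefinite form.} Every leading factor of $\m M$ minimises $\|\m M-\m X\m X^\top\|_F$ over $\m X$ with $r$ columns. To see this, write $\m X\m X^\top=\sum_{k\le r}s_k\m x_k\m x_k^\top$ with orthonormal $\m x_k$ and $s_1\ge\dots\ge s_r\ge0$. Fan's inequality and summation by parts give $\langle\m M,\m X\m X^\top\rangle_F\le\sum_ks_k\lambda_k(\m M)$. Hence $\|\m M-\m X\m X^\top\|_F^2\ge\|\m M\|_F^2-\sum_{k\le r}\lambda_k(\m M)^2$, with equality for a leading factor.

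\item[F3.] \emph{Bounded differences \citep{mcdiarmid1989}.} If $G$ is a function of independent variables, and changing the $j$-th changes $G$ by at most $c_j$, then $\Prob[G>\E G+u]\le\exp(-2u^2/\sum_jc_j^2)$ for $u\ge0$.

\item[F4.] \emph{Nets \citep[Lems.~5.2 and~5.4]{vershynin2012}.} There is a set $\mathcal N$ of at most $9^n$ unit vectors in $\R^n$ such that $\|\m B\|\le2\max_{\m x\in\mathcal N}|\m x^\top\m B\m x|$ for all symmetric $\m B\in\R^{n\times n}$.

\item[F5.] \emph{Differentiability \citep[Lem.~4.34]{steinwart2008}.} If $f(x,y)=\langle\phi(x),\phi(y)\rangle$ on an open set $U\subset\R^d$, and $\m H_{x,y}$ exists and is continuous on $U\times U$, then $\phi:U\to\ell_2$ has continuous partial derivatives. It is therefore differentiable, and its Jacobian satisfies $\partial\phi(x)^\top\partial\phi(y)=\m H_{x,y}$. \citet{sansford2026} take the same fact as background.
\end{enumerate}

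\section{Proofs and supporting results for Section~\ref{sec:stat}}\label{app:stat}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
The map $\m K^{1/2}\m x\mapsto\m F\m x$ is an isometry between finite-dimensional subspaces of $\ell_2$, so it extends to an orthogonal operator $\m V$ on $\ell_2$. Thus $\m F=\m V\m K^{1/2}$ and $\m V^\top\m F\m F^\top\m V=\m K$, which gives
\begin{equation}\label{eq:rotated}
\|\m V^\top\m M\m V-\Lam\|\le\alpha+\beta .
\end{equation}
The matrix $\m X\coloneqq n^{-1/2}\m V^\top\m W^{1/2}\hat{\m X}$ is a leading factor of $\m V^\top\m M\m V$. The same rotation sends the target $n^{-1/2}\m W^{1/2}\Ph=\m F_{[r]}$ to $(\m K^{1/2})_{[r]}$. With $\m O$ from Lemma~\ref{lem:stable},
\[
n^{-1/2}\mathcal E\le\big\|\m X\m O-(\m K^{1/2})_{[r]}\big\|_F
\le\frac{4(r\tl_r)^{1/2}}{\delta}(\alpha+\beta)+\big\|(\m K^{1/2}-\Lam^{1/2})_{[r]}\big\|_F .
\]
For $k\le r$, the $k$-th column of the last matrix is
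\[
(\m K^{1/2}-\tl_k^{1/2}\m I)\m e_k=(\m K^{1/2}+\tl_k^{1/2}\m I)^{-1}(\m K-\Lam)\m e_k .
\]
Its norm is at most $\beta/\tl_r^{1/2}\le\beta\tl_r^{1/2}/\delta$, so the last term is at most $(r\tl_r)^{1/2}\beta/\delta$.
\end{proof}

The next lemma is standard. It combines the usual net argument with the bounded-differences argument for covariance operators, as used for example by \citet{zwald2005}. We include the proof to obtain the constants.

\begin{lem}\label{lem:conc}
For $t\ge0$, with probability at least $1-2e^{-t^2}$, both $\alpha\le w^*(4.5+2t)/\sqrt n$ and $\beta\le w^*(1+t)/\sqrt n$.
\end{lem}

\begin{proof}
Condition on the positions and let $\m B$ be the off-diagonal part of $\m A-\m P$. For a unit vector $\m x$, the variable $\m x^\top\m B\m x$ is centred. Changing the edge $\{i,j\}$ changes it by at most $2|x_ix_j|$, and $\sum_{i<j}4x_i^2x_j^2\le2$. By F3 and F4,
\[
\Prob\big[\|\m B\|>2\sqrt{3n+t^2}\big]\le2\cdot9^ne^{-3n-t^2}\le e^{-t^2}.
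\]
Outside this event, \eqref{eq:two} gives $\alpha\le w^*(1+\|\m B\|)/n\le w^*(4.5+2t)/\sqrt n$.

Next let $G\coloneqq\|\m K-\Lam\|_F\ge\beta$. Since $\|\psi_i\|^2\le w^*$, independence gives $\E[G^2]\le{w^*}^2/n$. Changing one $Z_i$ changes $G$ by at most $\sqrt2w^*/n$, because $\|\m a\m a^\top-\m b\m b^\top\|_F^2\le\|\m a\|^4+\|\m b\|^4$. By F3, $\Prob[G>w^*(1+t)/\sqrt n]\le e^{-t^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Substituting Lemma~\ref{lem:conc} into Proposition~\ref{prop:det} gives the tail bound in \eqref{eq:sharp}. Integrating it gives $\E[\mathcal E]\le(23+13\sqrt\pi)\kappa\le47\kappa$. By exchangeability and Cauchy--Schwarz,
\[
\E[\mathcal E_i]=\E\Big[\frac1n\sum_j\mathcal E_j\Big]\le n^{-1/2}\E[\mathcal E],
\]
which completes \eqref{eq:sharp}.

It remains to compare constants. Since $\delta\le r\tl_r\le1\le w^*$, we have $\kappa\le w^*/\delta\le{w^*}^3/\delta^2$. Markov's inequality and $47<27\sqrt{6\log2}$ then give \eqref{eq:row}. For \eqref{eq:frob} with $n\ge3$, take $t^2=\log(n/\eta)-1$. Then $2e^{-t^2}<2\eta$ and $23+13t\le\sqrt{698(1+t^2)}\le27\sqrt{\log(n/\eta)}$. For $n\le2$, \eqref{eq:frob} holds surely: both $\|\m W^{1/2}\hat{\m X}\|_F^2$ and $\|\m W^{1/2}\Ph\|_F^2$ are at most $rnw^*$, so $\mathcal E\le\sqrt{8rw^*}$, while $\log(n/\eta)\ge\log2$.
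\end{proof}

\paragraph{Remark on label-dependent tie-breaking.}
Inequality \eqref{eq:row} remains true, for a suitable minimising $\m Q$, when the eigenvectors are chosen by an arbitrary measurable rule. Unless $\lambda_r(\m M)=\lambda_{r+1}(\m M)$, the resulting embedding differs from ours by an orthogonal factor, which can be absorbed into $\m Q$. By Weyl's inequality and \eqref{eq:rotated}, such a tie forces $\alpha+\beta\ge\delta/2$. Integrating Lemma~\ref{lem:conc} gives $\E[(\alpha+\beta)^2]\le(5.5+3\sqrt2)^2{w^*}^2/n$, so a tie has probability at most $400{w^*}^2/(n\delta^2)$.

For any rule, Cauchy--Schwarz bounds $w(Z_i)\|\hat X_i\|^2$ by the norm of the $i$-th row of $\m W^{1/2}\m A\m W^{1/2}$. Hence $\mathcal E_i\le(n^{1/4}+1)\sqrt{w^*}$ always. With $b_n\coloneqq n^{3/4}+n^{1/2}$, it follows that
\[
\E[\mathcal E_i]\le\frac{{w^*}^3}{\delta^2\sqrt n}\,\min\{b_n,\ 47+400\,b_n/n\}.
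\]
On the ranges $2\le n\le100$, $100\le n\le400$ and $n\ge400$, the minimum is at most $42$, $110$ and $157$ respectively, while $27\sqrt{6\log n}$ is at least $55$, $141$ and $161$. Markov's inequality again gives \eqref{eq:row}.

\section{Proof for Section~\ref{sec:trunc}}\label{app:trunc}

\begin{proof}[Proof of Theorem~\ref{thm:trunc}]
Let $Z\sim\mu_w$. The map $L:\ell_2\to L_2(\mathcal Z,\mu_w)$, $L\m v\coloneqq\langle\m v,\phi(\cdot)\rangle$, satisfies $LL^*=\mathcal A_w$ and $L^*L=\E[\phi(Z)\phi(Z)^\top]$. These two operators have the same non-zero eigenvalues with multiplicity. So $\sum_i\tl_i=\E\|\phi(Z)\|^2$, and F1 says that for any subspace $T\subset\ell_2$ of dimension $k\ge1$,
\begin{equation}\label{eq:var}
\sum_{i>k}\tl_i\le\E\big[\operatorname{dist}(\phi(Z),T)^2\big],\qquad
\tl_k\ge\min_{\m v\in T,\,\|\m v\|=1}\E\big[\langle\m v,\phi(Z)\rangle^2\big].
\end{equation}

Put $\m p\coloneqq\phi(z^\star)\neq0$ and $\m J\coloneqq\partial\phi(z^\star)$, which has rank $\dl$ by F5. Write
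\[
\phi(x)=\m p+\m J(x-z^\star)+R(x).
\]
None of these objects depends on $\epsilon$. The remainder is bounded on $\mathcal Z$ and is $o(\|x-z^\star\|)$ at $z^\star$. So for each $a>0$ there is $C_a$ such that $\|R(x)\|^2\le a\|x-z^\star\|^2+C_a\|x-z^\star\|^3$ on $\mathcal Z$. By \textbf{A\ref{a:moments}}, $\E\|R(Z)\|^2\le a\epsilon\tr\Sig+o(\epsilon)$ for every $a>0$, that is, $\E\|R(Z)\|^2=o(\epsilon)$.

Let $S$ be the span of $\m p$ and the columns of $\m J$, and let $s\coloneqq\dim S\in\{\dl,\dl+1\}$. The first inequality in \eqref{eq:var}, with $T=S$ and then with $T=\operatorname{span}(\m p)$, gives
\[
\sum_{i>s}\tl_i\le\E\|R(Z)\|^2=o(\epsilon),\qquad
\sum_{i>1}\tl_i\le\E\|\phi(Z)-\m p\|^2=O(\epsilon).
\]
The last estimate also gives $\sum_i\tl_i=\E\|\phi(Z)\|^2\to\|\m p\|^2$, so $\tl_1\to\|\m p\|^2>0$. If $s=1$ this proves the theorem, with $r=1$.

If $s\ge2$, take $T=S\cap\m p^\perp$, which has dimension $s-1$. A vector $\m v\in T$ with $\m J^\top\m v=0$ is orthogonal to $S$, and hence zero. Since $\Sig$ is positive definite, there is therefore $c>0$ with $\m v^\top\m J\Sig\m J^\top\m v\ge c$ for all unit $\m v\in T$. For these $\m v$ we have $\langle\m v,\m p\rangle=0$, so the inequality $(x+y)^2\ge x^2/2-y^2$ gives
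\[
\E\big[\langle\m v,\phi(Z)\rangle^2\big]\ge\tfrac12\E\big[\langle\m v,\m J(Z-z^\star)\rangle^2\big]-\E\|R(Z)\|^2\ge c\epsilon/2-o(\epsilon),
\]
uniformly in $\m v$. By the second inequality in \eqref{eq:var}, $\tl_{s-1}=\Omega(\epsilon)$. Since $\dl\le s\le\dl+1$, all of \eqref{eq:rates} follows.

Finally,
\[
(\tl_{s-1}-\tl_s)+(\tl_s-\tl_{s+1})=\tl_{s-1}-o(\epsilon)=\Omega(\epsilon),
\]
so the larger of the two gaps is $\Omega(\epsilon)$. Along any sequence $\epsilon\downarrow0$, one index $r\in\{s-1,s\}$ gives the larger gap infinitely often. This $r$ lies in $\{\dl-1,\dl,\dl+1\}$, and the corresponding subsequence is the required $(\epsilon_k)$.
\end{proof}

\end{document}
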